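\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,float,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Critical Stepsize of Variance Reduced Zeroth-order Descent with Structured Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance-reduced finite-difference methods minimize a finite sum using only function values. The structured method VR-SZD performs $m$ inner steps per outer iteration. Each step samples $b$ functions and probes each of them along $\ell$ random orthogonal directions. The known stepsize condition depends on $\ell$ and $b$ only through their product. We ask whether directions and samples are really interchangeable, and show that they are not. For $L$-smooth non-convex functions in dimension $d$, with $\ell b\le d\le m\ell b$, the stepsize up to which an outer iteration cannot increase the expected objective is, within universal constants,
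\[
\frac1L\min\left\{\frac{b^{1/3}}{m^{2/3}},\ \sqrt{\frac{\ell b}{dm\log(em\ell b/d)}}\right\}.
\]
Both terms are necessary, and so is the logarithm. We derive convergence rates for stepsizes up to this order, which can exceed those of earlier analyses by a polynomial factor. The gain comes from rotational invariance: random coordinate directions have the same variance, but their critical stepsize can be smaller by a factor of order $(d/\ell)^{1/3}$.
\end{abstract}

\section{Introduction}

In black-box finite-sum optimization, one minimizes an average of $n$ functions whose values can be queried but whose gradients cannot. A common approach is to run the stochastic variance reduced gradient method (SVRG) \cite{JZ} with finite differences in place of gradients \cite{Ji,KW}. Rando, Traor\'e, Molinari, Rosasco and Villa \cite{VRSZD} introduced structured directions in this scheme. Each inner step of their algorithm, VR-SZD, samples $b$ functions and gives each one a uniformly rotated frame of $\ell$ orthonormal directions. One of their main motivations is that such frames allow larger stepsizes in experiments.

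Their stepsize condition depends on $\ell$ and $b$ only through $\ell b$. So do the variance bound and, within a factor of two, the cost of a step. Moreover, the variance is unchanged if the rotated frame is replaced by $\ell$ random coordinates. An analysis based on the variance therefore cannot answer the following question. \emph{For a given number of evaluations per step, does the admissible stepsize depend on how they are divided between samples and directions, and on how the directions are drawn?}

We answer this question for smooth non-convex objectives by determining the critical stepsize up to constants. The noise of VR-SZD has two parts. The larger one, of relative variance about $d/(\ell b)$, is isotropic. The smaller one, of relative variance about $1/b$, has preferred directions. Noise with preferred directions can push the iterates steadily uphill. Isotropic noise acts like a heat bath, and the increase of the objective that it causes is limited by an entropy. The two parts thus impose different restrictions on the stepsize.

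\paragraph*{Contributions.}
\begin{itemize}
\item We prove a descent inequality and convergence rates for stepsizes beyond the classical $m^{-2/3}$ scale of non-convex SVRG (Theorem~\ref{thm:descent} and Corollary~\ref{cor:rates}). The algorithm is unchanged, and the descent inequality needs only Lipschitz gradients.
\item We show that this range of stepsizes is optimal up to a universal constant, logarithm included (Theorem~\ref{thm:sharp}).
\item We determine the critical stepsize for random coordinate directions (Theorem~\ref{thm:coo}). It follows that no argument using only the mean and total variance of the estimator can prove Theorem~\ref{thm:descent}.
\end{itemize}
Section~\ref{sec:setting} presents the algorithm and earlier work, Section~\ref{sec:main} the results, and Section~\ref{sec:concl} some open questions. The proofs are in the appendices.

\section{Problem Setting \& Algorithm}\label{sec:setting}

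We study the problem of \cite{VRSZD} without its non-smooth term,
\[
\min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).
\]
Let $(e_j)_{j=1}^d$ be the canonical basis. For $\beta>0$ and an orthogonal matrix $G\in O(d)$, the gradient surrogates are
\[
g(x,\beta):=\sum_{j=1}^d\frac{f(x+\beta e_j)-f(x)}{\beta}e_j,\qquad
\hat g_i(x,G,\beta):=\frac d\ell\sum_{j=1}^\ell\frac{f_i(x+\beta Ge_j)-f_i(x)}{\beta}Ge_j .
\]

\begin{algorithm}[H]
\caption{VR-SZD \cite{VRSZD}, smooth case}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0^0\in\R^d$, $\gamma>0$, integers $T\ge0$ and $m,b,\ell\ge1$, positive numbers $(\beta_\tau)$
\For{$\tau=0,\dots,T$}
\State $g_\tau=g(x_0^\tau,\beta_\tau)$
\For{$k=0,\dots,m-1$}
\State Draw $i_1,\dots,i_b\in\{1,\dots,n\}$ and $G_1,\dots,G_b\in O(d)$, all uniform and independent
\State $v_k^\tau=g_\tau+\frac1b\sum_{j=1}^b\big(\hat g_{i_j}(x_k^\tau,G_j,\beta_\tau)-\hat g_{i_j}(x_0^\tau,G_j,\beta_\tau)\big)$
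\State $x_{k+1}^\tau=x_k^\tau-\gamma v_k^\tau$
\EndFor
\State $x_0^{\tau+1}=x_m^\tau$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent In the \emph{coordinate variant}, each $G_j$ is instead a uniform permutation matrix. The following notion is the analogue of the threshold $2/L$ for gradient descent.

\begin{definition}[Critical stepsize]
Fix $d,\ell,b,m$ and $L$. A stepsize $\gamma$ is \emph{safe} if
\[
\limsup_{\beta_0\to0}\E[f(x_0^1)]\le f(x_0^0)
\]
for every $n$, every starting point and every problem satisfying Assumption~\ref{ass:smooth} below. The \emph{critical stepsize} $\gamma^*$ is the infimum of the stepsizes that are not safe. For the coordinate variant it is denoted by $\gamma^*_{\rm coo}$.
\end{definition}

\paragraph*{Notation.} We set
\[
\omega:=\frac d{\ell b},\qquad
\Gamma:=\min\left\{\frac{b^{1/3}}{m^{2/3}},\frac1{\sqrt{\omega m\log(em/\omega)}}\right\},\qquad
\Gamma_0:=\frac1{\omega^{1/3}m^{2/3}} .
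\]
The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\mathcal O$ and $\asymp$ hide only such constants. The Euclidean norm is $\|\cdot\|$, and $\|X\|_2:=(\E\|X\|^2)^{1/2}$ for a random vector $X$. Expectation given $x_0^\tau$ is written $\E_\tau$.

\subsection{Related Works}

\paragraph*{Variance-reduced Methods.} Stepsizes of order $m^{-2/3}/L$ for non-convex SVRG go back to \cite{AZH,Reddi}. Ji et al.\ \cite[Corollary 2]{Ji} use $1/(20Ld^{1/3}m^{2/3})$ with one sample and one spherical direction. These are instances of $\Gamma_0/L$, the order given by the usual variance argument (Lemma~\ref{lem:classical}). The analysis in \cite{VRSZD} also covers a proximal term and requires a smaller stepsize; see Table~\ref{tab}. Recursive estimators reach complexity $\mathcal O(d\sqrt n/\varepsilon)$ \cite{Fang,Ji}, but they define a different iteration. We know of no earlier non-convex guarantee for Algorithm~\ref{alg} beyond order $\Gamma_0/L$.

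\paragraph*{Choice of Directions.} Kozak et al.\ \cite{Kozak} observe that uniformly random subspaces have better concentration than coordinate subspaces. Song et al.\ \cite{Song} characterize the mean-square stability of two-point methods on quadratics. Guillaume and Chhor \cite{GC} study batch sizes and shared directions for zeroth-order stochastic gradient descent under interpolation. These works do not determine the stepsize threshold of SVRG-type methods on non-convex sums.

\paragraph*{Isotropic Noise.} Langevin diffusion is the gradient flow of a free energy \cite{JKO}. Chaudhari and Soatto \cite{CS} apply this fact to a diffusion model of stochastic gradient descent, and show that anisotropy produces circulating currents. Our proof builds on that picture. It must also handle discrete time, non-Gaussian noise and a temperature that depends on the iterate and vanishes at $x_0^\tau$. We borrow the interpolation of discrete steps from Langevin analyses such as \cite{VW}, and the use of a corrective drift from asymptotic couplings \cite{HMS}. Our counterexamples are inspired by Brownian motors \cite{Reimann}, and the first uses a corrector as in periodic homogenization \cite{BLP}.

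\begin{table}[H]
\centering
\caption{Orders of $L\gamma$ with a non-convex guarantee, for $1\le\omega\le m$.}\label{tab}
\begin{tabular}{llll}
\toprule
Result & Inner estimator & Order of $L\gamma$ & Matching counterexample\\
\midrule
\cite{AZH,Reddi} & exact gradient, $b=1$ & $m^{-2/3}$ & no\\
\cite{Ji} & spherical, $\ell=b=1$ & $d^{-1/3}m^{-2/3}$ & no\\
\cite{VRSZD} & rotated frames & $\omega^{-1/2}m^{-1}$ & no\\
Theorem~\ref{thm:coo} & coordinate frames & $\Gamma_0$ & yes, for $m\ge C\omega$\\
Theorems~\ref{thm:descent} and \ref{thm:sharp} & rotated frames & $\Gamma$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}\label{sec:main}

\begin{assumption}[$L$-smoothness]\label{ass:smooth}
Every $f_i$ has an $L$-Lipschitz gradient, and $\inf f>-\infty$.
\end{assumption}

\begin{assumption}[Parameter range]\label{ass:range}
We have $d\ge2$ and $\ell b\le d\le m\ell b$, so that $1\le\omega\le m$.
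\end{assumption}

\noindent Thus one inner step uses at most $d$ directions, and a whole inner loop uses at least $d$.

\subsection{Descent and Rates}

\begin{theorem}[Descent inequality]\label{thm:descent}
There are $c,C>0$ such that, under Assumptions~\ref{ass:smooth} and \ref{ass:range}, Algorithm~\ref{alg} with $\gamma\le c\Gamma/L$ satisfies, for every $\tau$,
\[
\E_\tau[f(x_0^{\tau+1})]\le f(x_0^\tau)-\frac1{24\gamma m}\max_{0\le k\le m}\E_\tau\|x_k^\tau-x_0^\tau\|^2+C\gamma m\frac{L^2d^2}{\ell}\beta_\tau^2 .
\]
\end{theorem}

\noindent To state the rates, let
\[
\mathcal E_T:=\frac{f(x_0^0)-\inf f}{\gamma m(T+1)}+\frac{L^2d^2}{\ell(T+1)}\sum_{\tau=0}^T\beta_\tau^2,\qquad
\bar x^\tau:=\frac1m\sum_{k=0}^{m-1}x_k^\tau .
\]

\begin{corollary}\label{cor:rates}
Under the hypotheses of Theorem~\ref{thm:descent}, the following hold.\\
(i) The gradients at the iterates satisfy
\[
\frac1{(T+1)m}\sum_{\tau=0}^T\sum_{k=0}^{m-1}\E\|\nabla f(x_k^\tau)\|^2\le C(1+\omega L^3\gamma^3m^2)\,\mathcal E_T .
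\]
(ii) Their averages over the inner loops satisfy
\[
\frac1{T+1}\sum_{\tau=0}^T\E\Big\|\frac1m\sum_{k=0}^{m-1}\nabla f(x_k^\tau)\Big\|^2\le C\mathcal E_T .
\]
(iii) Suppose also that $\nabla^2f$ is $L_2$-Lipschitz, and let $\varepsilon>0$ satisfy $nL_2\sqrt\varepsilon\le L^2$. Take $m=\lceil n\omega\rceil$, $\gamma=c\Gamma/L$ and $\beta_\tau=\sqrt{\ell\varepsilon}/(Ld)$. Then $\frac1{T+1}\sum_{\tau=0}^T\E\|\nabla f(\bar x^\tau)\|\le C\sqrt\varepsilon$ after a number of function evaluations that is
\[
\mathcal O\left(nd+\Big(d\sqrt{n\log(en)}+\ell^{1/3}(nd)^{2/3}\Big)\frac{L(f(x_0^0)-\inf f)}{\varepsilon}\right).
\]
\end{corollary}

\paragraph*{Discussion.} The gain over the variance-based stepsize is
\[
\frac{\Gamma}{\Gamma_0}=\min\left\{\Big(\frac d\ell\Big)^{1/3},\frac{(m/\omega)^{1/6}}{\sqrt{\log(em/\omega)}}\right\}.
\]
For example, take $\ell=b=1$ and $m=nd$ as in \cite{Ji}, with $d\ge\sqrt n$. The admissible order of $L\gamma$ rises from $1/(dn^{2/3})$ to $1/(d\sqrt{n\log(en)})$.

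Point (i) gives a rate of order $1/T$ throughout the enlarged range when $\sum_\tau\beta_\tau^2<\infty$. Its initialization term is smallest at $L\gamma\asymp\Gamma_0$, so it does not improve the known $dn^{2/3}/\varepsilon$ complexity for that criterion. Points (ii) and (iii) benefit fully from the larger stepsize. When $d\ge\ell\sqrt n$, point (iii) shows that averaging the iterates replaces $n^{2/3}$ by $\sqrt{n\log(en)}$, for Lipschitz Hessians and small $\varepsilon$.

\subsection{Critical Stepsizes}

\begin{theorem}[Rotated frames]\label{thm:sharp}
Under Assumption~\ref{ass:range}, $c\,\Gamma\le L\gamma^*\le C\,\Gamma$.
\end{theorem}

\begin{theorem}[Coordinate frames]\label{thm:coo}
There are $c,C>0$ such that, under Assumption~\ref{ass:range} and for $m\ge C\omega$, we have $c\,\Gamma_0\le L\gamma^*_{\rm coo}\le C\,\Gamma_0$.
\end{theorem}

\paragraph*{Discussion.} For coordinate frames, only the product $\ell b$ matters. For rotated frames, samples are worth more than directions. At fixed $b$, the critical stepsize grows like $\sqrt\ell$ until $\ell$ reaches $d/(bm)^{1/3}$, both up to logarithms, and then stops growing. At fixed $\ell b$, its order is largest at $\ell=1$.

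Consider the two extreme ways of using $d$ directions per step. With $(\ell,b)=(d,1)$, the method becomes first-order SVRG as $\beta\to0$, and $L\gamma^*\asymp m^{-2/3}$. With $(\ell,b)=(1,d)$ and $m\le d^2$, we get $L\gamma^*\asymp(m\log(em))^{-1/2}$. In the worst case, therefore, the useful property of the frames is their rotational invariance rather than their orthogonality.

Each term of $\Gamma$ has its own counterexample, with $n=2$. In the first, a periodic ripple acts as a ratchet and turns anisotropic noise into uphill motion. In the second, isotropic noise heats $d-1$ coordinates, which push the remaining one like a gas pushing a piston. The logarithm in $\Gamma$ corresponds to the logarithm of the expansion ratio.

\section{Conclusions}\label{sec:concl}

We determined the critical stepsize of VR-SZD on smooth non-convex sums and showed that it is not a function of the variance alone. Two questions remain open. The first is whether rotational invariance still helps in the presence of a non-smooth proximal term. The second is whether convergence over many outer iterations fails at the same order of stepsize as descent.

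\appendix

\section{Limitations}

The positive results concern smooth objectives and the range in Assumption~\ref{ass:range}. The counterexamples show an increase of the expected objective in one outer iteration; they do not prove divergence. All statements are worst-case and the constants are not optimized. In particular, they do not say which parameters are best on a given problem.

\section{Preliminary Results}

We consider one outer iteration, conditionally on its starting point. We drop $\tau$, translate so that $x_0=0$, and put
\[
t:=\gamma m,\qquad D_0:=\max_{0\le k\le m}\|x_k\|_2 .
\]
Replacing $(f_i,\gamma)$ by $(f_i/L,L\gamma)$ does not change the iterates. It therefore suffices to prove the positive results for $L=1$. Likewise, if $\gamma$ is unsafe for $C$-smooth functions, then $L\gamma^*\le C\gamma$ for every $L$.

Let $\Delta_i(x):=\nabla f_i(x)-\nabla f_i(0)$ and $\bar\Delta(x):=\nabla f(x)-\nabla f(0)$. Let $P$ denote the orthogonal projection onto the span of $Ge_1,\dots,Ge_\ell$. Each difference quotient is within $L\beta/2$ of the corresponding directional derivative. Hence, in terms of the draws made at step $k$,
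\begin{equation}\label{eq:decomp}
v_k=\nabla f(x_k)+\xi_k(x_k)+w_k,\qquad
\xi_k(x):=\frac1b\sum_{j=1}^b\Big(\frac d\ell P_j\Delta_{i_j}(x)-\bar\Delta(x)\Big),
\end{equation}
where $\|w_k\|\le Ld\beta/\sqrt\ell+L\sqrt d\beta/2\le B:=2Ld\beta/\sqrt\ell$. Both variants have $\E P=(\ell/d)I$, so
\begin{equation}\label{eq:var}
\xi_k(0)=0,\qquad\E\xi_k(x)=0,\qquad\E\|\xi_k(x)-\xi_k(x')\|^2\le\omega L^2\|x-x'\|^2 .
\end{equation}
The iterates are bounded random variables. As $\beta\to0$, they converge uniformly to the iterates with $w_k=0$.

For i.i.d.\ centered vectors $X_1,\dots,X_b$, expanding the fourth power gives
\begin{equation}\label{eq:four}
\E\Big\|\frac1b\sum_jX_j\Big\|^4\le b^{-3}\E\|X_1\|^4+3b^{-2}(\E\|X_1\|^2)^2 .
\end{equation}

\begin{lemma}[Random projections]\label{lem:haar}
Let $G$ be uniform on $O(d)$, let $u$ be a unit vector and let $\zeta:=\ip u{Pu}$. Then $Pu=\zeta u+\sqrt{\zeta(1-\zeta)}\,\theta$, where $\theta$ is uniform on the unit sphere of $u^\perp$ and independent of $\zeta$. For integers $p\ge1$,
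\[
\E\zeta^p=\prod_{i=0}^{p-1}\frac{\ell+2i}{d+2i}\le(2p-1)!!\,(\ell/d)^p .
\]
In particular, $\E[\zeta(1-\zeta)]=\frac{\ell(d-\ell)}{d(d+2)}$ and $\E[\zeta^2(1-\zeta)]=\frac{\ell+2}{d+4}\E[\zeta(1-\zeta)]$.
\end{lemma}
\begin{proof}
The case $\ell=d$ is trivial. Otherwise, $\zeta=\|Pu\|^2$ is the sum of $\ell$ squared coordinates of a uniform unit vector, so its law is ${\rm Beta}(\ell/2,(d-\ell)/2)$. The claim about $\theta$ follows from invariance under the orthogonal maps that fix $u$.
\end{proof}

The next lemma is the classical variance argument \cite{AZH,Reddi}. It applies to both variants.

\begin{lemma}[Variance-based descent]\label{lem:classical}
Let $L=1$ and $\gamma\le1/6$. Then
\begin{equation}\label{eq:classical}
\frac\gamma4\sum_{k<m}\E\|\nabla f(x_k)\|^2\le f(0)-\E f(x_m)+\tfrac32\gamma\omega tD_0^2+tB^2 .
\end{equation}
If also $\gamma\omega t(1+t)\le1/36$, then $\E f(x_m)\le f(0)-D_0^2/(24t)+2tB^2$.
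\end{lemma}
\begin{proof}
Put $g_k=\|\nabla f(x_k)\|_2$. Smoothness, \eqref{eq:decomp} and \eqref{eq:var} give
\[
\E f(x_{k+1})-\E f(x_k)\le-\gamma g_k^2+\gamma g_kB+\tfrac32\gamma^2(g_k^2+\omega D_0^2+B^2).
\]
Using $2g_kB\le g_k^2+B^2$ and summing proves \eqref{eq:classical}. Since the $\xi_k(x_k)$ are martingale differences,
\[
D_0^2\le3t\gamma\sum_{k<m}g_k^2+3\gamma\omega tD_0^2+3t^2B^2
\le12t\big(f(0)-\E f(x_m)\big)+18\gamma\omega t(1+t)D_0^2+15t^2B^2 .
\]
The second claim follows by rearranging.
\end{proof}

\subsection{Auxiliary Results}

We first show that a sum of noise terms is close to an isotropic Gaussian vector.

\begin{lemma}[Gaussian coupling]\label{lem:coupling}
Let $u_1,\dots,u_K$ be i.i.d.\ with $\|u_r\|\le\varrho$. Independently, let $P_1,\dots,P_K$ be independent uniform projections of rank $\ell$. Put $\bar s:=\frac{d-\ell}{\ell(d+2)}\E\|u_1\|^2$. Using additional independent randomness, one can construct $Z\sim\mathcal N(0,I)$ such that
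\[
\E\Big\|\sum_{r=1}^K\Big(\frac d\ell P_ru_r-\E u_1\Big)-\sqrt{K\bar s}\,Z\Big\|^2\le24\Big(K+\frac d\ell\Big)\varrho^2 .
\]
\end{lemma}
\begin{proof}
If $\bar s=0$, then $\ell=d$ or $u_1=0$ almost surely, and the claim is clear. Otherwise, Lemma~\ref{lem:haar} gives
\[
\frac d\ell P_ru_r=\frac d\ell\zeta_ru_r+\sqrt{s_r}\sqrt d\,\theta_r,\qquad
s_r:=\frac d{\ell^2}\zeta_r(1-\zeta_r)\|u_r\|^2,\qquad\E s_r=\bar s\le\varrho^2 .
\]
When $u_r=0$, we read $u_r/\|u_r\|$ as $e_1$. Set $Z_r:=g_ru_r/\|u_r\|+\chi_r\theta_r$, with independent $g_r\sim\mathcal N(0,1)$ and $\chi_r^2\sim\chi^2_{d-1}$. Then $Z_r$ is standard normal and independent of $(u_r,\zeta_r)$. Conditionally on this pair,
\[
\E\|\sqrt d\,\theta_r-Z_r\|^2=1+\E(\sqrt d-\chi_r)^2\le1+\E(d-\chi_r^2)^2/d\le3 .
\]
Thus the vectors $\frac d\ell P_ru_r-\E u_1-\sqrt{s_r}Z_r$ are independent and centered, with second moments at most $12\varrho^2$.

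Let $S:=\sum_rs_r$. We have $\sum_r\sqrt{s_r}Z_r=\sqrt SZ$ with $Z$ standard normal and independent of $S$; on $\{S=0\}$, take $Z=Z_1$. By Lemma~\ref{lem:haar},
\[
\E(\sqrt S-\sqrt{K\bar s})^2\le\frac{{\rm Var}\,S}{K\bar s}\le\frac{\E s_1^2}{\E s_1}\le\frac d{\ell^2}\,\frac{\ell+2}{d+4}\,\varrho^2\le\frac{3\varrho^2}\ell .
\]
The total squared error is at most $24K\varrho^2+6d\varrho^2/\ell$.
\end{proof}

The following lemma is the main step. It gives descent for a Langevin chain whose temperature $\Theta$ depends on the state.

\begin{lemma}[Free energy inequality]\label{lem:free}
Let $0<\delta\le1/3$, and let $h_0,\dots,h_{N-1}\in[h/2,2h]$ have sum $t=Nh\ge1$. Put $H:=\log(eN/\delta)$ and assume $htH\le\delta$. Let $f$ be $1$-smooth. Let $\Theta:\R^d\to[0,\infty)$ be such that $\Theta(0)=0$ and $\sqrt\Theta$ is $\sqrt{h/d}$-Lipschitz. Consider
\begin{equation}\label{eq:chain}
y_0=0,\qquad y_{j+1}=y_j+h_ja_j+\Big(2\int_0^{h_j}\Theta(y_j+sa_j)\,ds\Big)^{1/2}Z_j .
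\end{equation}
Here $(y_j,a_j)$ is adapted to a filtration $(\mathcal F_j)$ and has moments of all orders, and $Z_j$ is standard normal and independent of $\mathcal F_j$. Suppose that, for some $D>0$ and all $j<N$,
\[
\|y_j\|_2\le2D,\qquad\|a_j+\nabla f(y_j)\|_2+h\|a_j\|_2\le\delta D/t .
\]
Then
\[
\E f(y_N)-f(0)+\frac1{4t}\max_{j\le N}\|y_j\|_2^2\le C\delta\frac{D^2}t .
\]
\end{lemma}
\begin{proof}
We repeatedly use $h\le hH\le\delta/t$ and the bounds
\begin{equation}\label{eq:theta}
\Theta(x)\le\frac hd\|x\|^2,\qquad|\Theta(x)-\Theta(x')|\le\frac hd\|x-x'\|(\|x\|+\|x'\|).
\end{equation}

\emph{Step 1: interpolation.} Put $\epsilon:=\delta/N\le h$, $r_{-1}:=D$ and $r_j:=D+\|y_j\|+h_j\|a_j\|$, so that $\|r_j\|_2\le4D$. Let $t_j:=\sum_{i<j}h_i$. For $s=t_j+\theta h_j$ with $\theta\in[0,1]$, define
\[
\mu_s:=y_j+\theta h_ja_j,\qquad\bar r_s:=(1-\theta)r_{j-1}+\theta r_j,\qquad
\sigma_s^2:=\frac{\epsilon^2\bar r_s^2}d+2\int_{t_j}^s\Theta(\mu_{s'})\,ds' .
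\]
Let $Y_s:=\mu_s+\sigma_sZ$, where $Z$ is an independent standard normal vector, and let $\rho_s$ be the density of $Y_s$. At $s=t_{j+1}$, both adjacent definitions give the law of $y_{j+1}+\epsilon r_jZ/\sqrt d$. Hence $\rho_s$ is well defined on $[0,t]$. With $\hat r_j:=\max(r_{j-1},r_j)$,
\begin{equation}\label{eq:scales}
D+\|\mu_s\|\le r_j,\qquad\epsilon\theta r_j\le\sqrt d\,\sigma_s\le3h\hat r_j\le\hat r_j .
\end{equation}

\emph{Step 2: a reference density.} Let $R:=\max_jr_j$, so that $\E R^2\le16ND^2$. Write $\langle x\rangle:=(D^2+\|x\|^2)^{1/2}$ and define the unnormalized density
\[
\rho_*(x):=\frac{\E[(1+\langle x\rangle/R)^{-3}]}{N|\mathbb S^{d-1}|\,\langle x\rangle^d},\qquad\lambda_s:=\log\frac{\rho_s}{\rho_*}.
\]
Differentiation and polar coordinates give
\begin{equation}\label{eq:ref}
\|\nabla\log\rho_*(x)\|\le\frac{d+3}{\langle x\rangle},\qquad
\int\|x\|^2\rho_*\le\frac1N\E\int_0^\infty\frac{u\,du}{(1+u/R)^3}=\frac{\E R^2}{2N}\le8D^2 .
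\end{equation}
Let $\varphi_s$ be the density of $\mathcal N(\mu_s,\sigma_s^2I)$, so that $\rho_s=\E\varphi_s$. Let $\theta>0$ and write $\|x-\mu_s\|=\sqrt d\,\sigma_su$. By \eqref{eq:scales},
\[
\langle x\rangle\le(1+u)\min\{R,\sqrt d\,\sigma_s/(\epsilon\theta)\}.
\]
Since $|\mathbb S^{d-1}|\le d(2\pi e/d)^{d/2}$, it follows that
\[
\varphi_s(x)|\mathbb S^{d-1}|\langle x\rangle^d\Big(1+\frac{\langle x\rangle}R\Big)^3
\le\frac{d\,e^{d/2}}{(\epsilon\theta)^d}e^{-du^2/2}(1+u)^d(2+u)^3\le\Big(\frac C{\epsilon\theta}\Big)^d .
\]
Therefore $\rho_s\le N(C/(\epsilon\theta))^d\rho_*$, and $\lambda_s\le CdH\log(e/\theta)$. Where $\lambda_s<0$, we have $\lambda_s^2\rho_s\le e^{-\lambda_s}\rho_s=\rho_*$. Together with \eqref{eq:ref} and $\|Y_s\|_2\le CD$, this yields
\begin{equation}\label{eq:log}
\|\lambda_s(Y_s)Y_s\|_2\le CdDH\log(e/\theta).
\end{equation}
At $s=0$, the same argument with $r_{-1}$ in place of $r_j$ gives \eqref{eq:log} with $\theta=1$.

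\emph{Step 3: the free energy.} Define
\[
\Phi(s):=\int\big(f+\Theta(\lambda_s-1)\big)\rho_s,\qquad V_s:=\E[\dot Y_s\mid Y_s].
\]
On each interval $[t_j,t_{j+1}]$, the function $(s,x)\mapsto\rho_s(x)$ is positive and $C^1$. This follows by dominated convergence, since $\sigma_s\ge\epsilon D/\sqrt d$. Moreover,
\begin{equation}\label{eq:score}
\nabla\log\rho_s(Y_s)=-\E[Z/\sigma_s\mid Y_s],\qquad
(\partial_s\log\rho_s)(Y_s)=\E[(\partial_s\log\varphi_s)(Y_s)\mid Y_s].
\end{equation}
These variables have moments of all orders, uniformly in $s$. So does $\lambda_s(Y_s)$, because $\rho_s$ is bounded, $1/\rho_*$ grows polynomially and $\E e^{-\lambda_s(Y_s)}=\int\rho_*<\infty$. Also, $\Theta$ is locally Lipschitz, hence almost surely differentiable at $Y_s$.

We may therefore apply the chain rule along $Y_s$ and use Fubini's theorem. The term $\int\Theta\,\partial_s\rho_s$ arising from $\partial_s\lambda_s$ cancels the derivative of $-\int\Theta\rho_s$. Thus $\Phi$ is absolutely continuous and, almost everywhere,
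\begin{equation}\label{eq:dphi}
\Phi'(s)=\E\ip{\nabla(f+\Theta\lambda_s)(Y_s)}{V_s}.
\end{equation}

\emph{Step 4: dissipation.} Put $F_s:=(\nabla f+\Theta\nabla\log\rho_s)(Y_s)$. The first factor in \eqref{eq:dphi} equals $F_s+E_s$, where $E_s:=(\lambda_s\nabla\Theta-\Theta\nabla\log\rho_*)(Y_s)$. By \eqref{eq:theta}, \eqref{eq:ref} and \eqref{eq:log},
\[
\|E_s\|_2\le ChDH\log(e/\theta)\le C\delta(D/t)\log(e/\theta).
\]
Next, $\dot Y_s=a_j+\dot\sigma_sZ$. By \eqref{eq:score}, $V_s=-F_s+E_s'$ with
\[
E_s':=\E\Big[\big(a_j+\nabla f(Y_s)\big)+\frac{\Theta(\mu_s)-\Theta(Y_s)}{\sigma_s}Z+\frac{\epsilon^2\bar r_s(r_j-r_{j-1})}{d\,\sigma_sh_j}Z\ \Big|\ Y_s\Big].
\]
We bound the three terms in $\|\cdot\|_2$.
\begin{itemize}
\item The first is at most $\|a_j+\nabla f(y_j)\|_2+\|Y_s-y_j\|_2\le C\delta D/t$, by \eqref{eq:scales}.
\item By \eqref{eq:theta}, the second has Euclidean norm at most $(h/d)\|Z\|^2(2r_j+\hat r_j\|Z\|/\sqrt d)$. It contributes at most $ChD\le C\delta D/t$.
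\item Since $\sigma_s\ge\epsilon\bar r_s/\sqrt d$, the third contributes at most $C\epsilon D/h=C\delta D/t$.
\end{itemize}
Now $\Phi'=\E\ip{-V_s+E_s+E_s'}{V_s}\le-\frac12\|V_s\|_2^2+\frac12\|E_s+E_s'\|_2^2$. Since $\int_0^1\log^2(e/\theta)\,d\theta<\infty$, integration gives
\begin{equation}\label{eq:diss}
\Phi(t)-\Phi(0)+\frac12\int_0^t\|V_s\|_2^2\,ds\le C\delta^2D^2/t .
\end{equation}

\emph{Step 5: endpoints.} From $\frac d{ds}\|Y_s\|_2^2=2\E\ip{Y_s}{V_s}$ we get $\frac d{ds}\|Y_s\|_2\le\|V_s\|_2$. Hence
\[
\|y_j\|_2^2\le\|Y_{t_j}\|_2^2\le2\epsilon^2D^2+2t\int_0^t\|V_s\|_2^2\,ds .
\]
For $s\in\{0,t\}$, \eqref{eq:theta} and \eqref{eq:log} give $|\Phi(s)-\E f(Y_s)|\le ChHD^2\le C\delta D^2/t$. Since $Z$ is centered and $f$ is smooth, $|\E f(Y_0)-f(0)|$ and $|\E f(Y_t)-\E f(y_N)|$ are at most $C\epsilon^2D^2\le C\delta D^2/t$. Substituting these bounds in \eqref{eq:diss} proves the lemma.
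\end{proof}

\subsection{Two Counterexamples}

Here we take $w_k=0$, since a strict increase then persists for all small $\beta$. Write $x=(u,y)\in\R\times\R^{d-1}$ and $x_k=(u_k,y_k)$. Both examples have the two components
\[
f_\pm(x):=f(x)\pm\kappa t^2\log\cosh(u/t),\qquad0<\kappa\le1 .
\]
The added term is $1$-smooth, with gradient $\pm\Psi e_1$, where $\Psi:=\kappa t\tanh(u/t)$. With independent uniform signs $\varsigma_j$,
\begin{equation}\label{eq:split}
\xi_k=\xi'+\xi'',\qquad\xi':=\frac\Psi b\sum_j\varsigma_j\frac d\ell P_je_1,\qquad\xi'':=\frac1b\sum_j\Big(\frac d\ell P_j-I\Big)\bar\Delta .
\end{equation}
These two vectors are centered and uncorrelated.

Both objectives contain the convex function $Q(r):=30\sqrt{1+(r-1)^2}$. It satisfies $Q(0)<43$, and $Q(r)>67$ for $r\ge3$. Moreover,
\begin{equation}\label{eq:Q}
300\tanh^2r-zQ'(r)\ge6\qquad\text{for all }r\in\R,\ z\in[\tfrac12,\tfrac32].
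\end{equation}
Indeed, $Q'(r)<-13$ for $r\le1/2$, while $\tanh^2r>1/5$ and $|Q'(r)|\le30$ for $r\ge1/2$.

\begin{lemma}[Corrector]\label{lem:corr}
There are $c_0>0$ and a trigonometric polynomial $U$ on $\R^2$ with the following property. For each $\alpha\in[0,1/3]$, there is $\phi:\R^2\to\R$ with $|\partial_1\phi|\le1/2$ such that $W:=u+\phi$ satisfies
\[
\mathcal AW-\ip{\nabla U}{\nabla W}\ge c_0,\qquad\mathcal A:=\partial_1^2+\alpha\partial_2^2 .
\]
The function $\phi$ and its first three derivatives are bounded by a universal constant.
\end{lemma}
\begin{proof}
Let $k_1=(z,1)$, $k_2=(1,-1)$ and $k_3=-k_1-k_2$, with $z$ irrational and close to $1$. Put $U_0(x):=\sum_{i=1}^3\sin\ip{k_i}x$. Every nonzero integer combination of $k_1$ and $k_2$ has a nonzero first coordinate. Thus $\mathcal A$ can be inverted on any fixed finite set of such frequencies, uniformly in $\alpha$.

Starting from $\phi_0:=u$, define trigonometric polynomials $\phi_1,\phi_2,\phi_3$ of mean zero by
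\[
\mathcal A\phi_p=\ip{\nabla U_0}{\nabla\phi_{p-1}}-m_p,
\]
where $m_p$ is the mean of $\ip{\nabla U_0}{\nabla\phi_{p-1}}$. With $A_i:=k_{i,1}^2+\alpha k_{i,2}^2$, we have $m_1=0$ and
\[
\phi_1=-\sum_i\frac{k_{i,1}}{A_i}\cos\ip{k_i}x,\qquad
\ip{\nabla U_0}{\nabla\phi_1}=\sum_{i,j}\frac{k_{i,1}}{A_i}\ip{k_i}{k_j}\sin\ip{k_i}x\cos\ip{k_j}x .
\]
The last function is odd, so $m_2=0$. Integrating by parts shows that $m_3$ is the mean of $-\sum_l(\|k_l\|^2/A_l)\sin\ip{k_l}x\,\mathcal A\phi_2$. The product $\sin\ip{k_l}x\sin\ip{k_i}x\cos\ip{k_j}x$ has mean $-1/4$ when $i,j,l$ are distinct, and mean zero otherwise. Hence
\[
m_3=\frac14\sum_{i,j,l\ \rm distinct}\frac{\|k_l\|^2}{A_l}\,\frac{k_{i,1}}{A_i}\,\ip{k_i}{k_j}.
\]
At $z=1$ this expression equals
\[
\frac14\Big(\frac4{1+\alpha}-\frac8{(1+\alpha)^2}\Big)=-\frac{1-\alpha}{(1+\alpha)^2}\le-\frac38 .
\]
By continuity, we can fix an irrational $z$ such that $m_3\le-1/4$ for all $\alpha\in[0,1/3]$. For $U:=\mu U_0$ and $\phi:=\mu\phi_1+\mu^2\phi_2+\mu^3\phi_3$, we get
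\[
\mathcal AW-\ip{\nabla U}{\nabla W}=-\mu^3m_3-\mu^4\ip{\nabla U_0}{\nabla\phi_3}.
\]
A small universal $\mu>0$ gives the claim with $c_0=\mu^3/8$.
\end{proof}

Define $\nu:=\frac1b\E(\frac d\ell P_{11})^2$ and $\alpha:=\E P_{21}^2/\E P_{11}^2$. For rotated frames, Lemma~\ref{lem:haar} gives
\[
\frac1b\le\nu\le\frac3b,\qquad\alpha=\frac{d-\ell}{(d-1)(\ell+2)}\le\frac13 .
\]
For coordinate frames, $\nu=\omega$ and $\alpha=0$.

\begin{lemma}[Ratchet]\label{lem:ratchet}
There are universal $c_1\in(0,1)$ and $C_1\ge1$ such that, in either variant, the conditions $\gamma(1+\nu)\le c_1$ and $\gamma\nu t^2\ge C_1$ imply that $\gamma$ is unsafe for $C$-smooth functions.
\end{lemma}
\begin{proof}
Let $C_1:=600/c_0$ and $\kappa^2:=C_1/(\gamma\nu t^2)\le1$. The hypotheses give $t^2\ge C_1/c_1$, so $t$ is large when $c_1$ is small. View $U$ and $W$ from Lemma~\ref{lem:corr} as functions of the first two coordinates. Set
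\[
\Theta(u):=\frac\gamma2\nu\Psi^2=\frac{300}{c_0}\tanh^2(u/t),\qquad f(x):=tQ(u/t)+\Theta(u)U(x).
\]
Then $f$ is bounded below, its gradient and Hessian are bounded by $C$, and
\[
\nabla f=Q'(u/t)e_1+\Theta\nabla U+\mathcal O(1/t).
\]

Let $|\cdot|$ denote the norm of the first two coordinates. For a unit vector $z$ in their plane, $|Pz|\le P_{11}+P_{22}$. For $p\in\{2,4\}$, the moment $\E|\frac d\ell Pz|^p$ is therefore at most $C$ for rotated frames and at most $C(d/\ell)^{p-1}$ for coordinate frames. In this plane, $\xi'$ has covariance $\nu\Psi^2{\rm diag}(1,\alpha)$ and $\xi''$ has covariance $\mathcal O(\nu)$. Since $\nu(\|\bar\Delta\|+|\Psi|)^2\le C/\gamma$, inequality \eqref{eq:four} gives, conditionally on $x_k$,
\[
\E|v_k|^2\le C/\gamma,\qquad\E|v_k|^4\le C(1+\nu)/\gamma^2 .
\]
By the Cauchy--Schwarz inequality, $\gamma^2\E|v_k|^3\le C\sqrt{\gamma(1+\nu)}$. Taylor's formula now yields
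\begin{align*}
\gamma^{-1}\E[W(x_{k+1})-W(x_k)\mid x_k]
&=\Theta\big(\mathcal AW-\ip{\nabla U}{\nabla W}\big)-Q'(u_k/t)\,\partial_1W\\
&\quad+\mathcal O\big(t^{-1}+\sqrt{\gamma(1+\nu)}\big).
\end{align*}
By Lemma~\ref{lem:corr} and \eqref{eq:Q}, this is at least $5$ when $c_1$ is small. Summing gives $\E u_m\ge5t-C\ge3t$. Jensen's inequality then gives $\E f(x_m)\ge67t-C>43t>f(0)$.
\end{proof}

\begin{lemma}[Piston]\label{lem:piston}
There is a universal $C_2$ with the following property. Consider rotated frames under Assumption~\ref{ass:range}. If $\gamma\le1$, $\gamma t^2/b\le C_1$, $t\ge C_2$ and $\gamma\omega t\log t\ge C_2$, then $\gamma$ is unsafe for $C$-smooth functions.
\end{lemma}
\begin{proof}
Put $\lambda:=(\log t)/(64t)$ and $\kappa^2:=1200/(\lambda\gamma\omega t^2)$. For large $C_2$, we have $\kappa\le1$ and $d/\ell=\omega b\ge C_2t/(C_1\log t)\ge2$.

Fix a smooth function $\chi$ that equals $e^{-r}$ for $r\ge0$, lies in $[1,2]$ for $r\le0$, and is constant for $r\le-1$. Fix a smooth nondecreasing $S$ with $S(0)=0$ and $S=1$ on $[1,\infty)$. Define
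\[
a(u):=t^{-2/3}\chi(4\lambda(u+t)),\qquad J(x):=70t\,S\big(a(u)\|y\|^2/t\big),\qquad f(x):=tQ(u/t)+J(x)\ge0 .
\]
We have $|a'|\le C\lambda a$ and $|a''|\le C\lambda^2a$. The derivatives of $J$ vanish unless $a\|y\|^2\le t$. Hence
\[
\|\nabla f\|\le Ct^{1/6},\qquad\|\nabla^2f\|\le C(1+\lambda\sqrt t+\lambda^2t)\le C .
\]

\emph{Drift.} Let $W(x):=u+\lambda\|y\|^2$. Then
\[
\ip{\nabla J}{\nabla W}=70\,S'\big(a\|y\|^2/t\big)\,\|y\|^2(a'+4\lambda a),
\]
which vanishes for $u\ge-t$. If $u<-t$ and $\nabla J\ne0$, then $\|y\|^2\le t^{5/3}$, so $W<-t/2$. Thus $\ip{\nabla J}{\nabla W}=0$ wherever $W\ge-t/2$.

Let a superscript $y$ denote the last $d-1$ coordinates. We have
\begin{equation}\label{eq:W}
W(x_{k+1})-W(x_k)=-\gamma\ip{\nabla W(x_k)}{v_k}+\lambda\gamma^2\|v_k^y\|^2 .
\end{equation}
By \eqref{eq:split} and Lemma~\ref{lem:haar}, $\E[\|v_k^y\|^2\mid x_k]\ge\omega\frac{d-\ell}{d+2}\Psi^2\ge\omega\Psi^2/4$. By \eqref{eq:Q} and the choice of $\kappa$, the conditional mean of \eqref{eq:W} is at least $6\gamma$ whenever $W(x_k)\ge-t/2$.

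\emph{Fluctuations.} Let $\varrho:=\kappa t+2\sup\|\nabla f\|\le Ct$. This bounds $\|\Delta_\pm\|$ and $\|\nabla f\|$. Since $\gamma\omega\le t$,
\[
\gamma\omega\varrho^2\le C/\lambda+Ct^{4/3}\le Ct^{4/3}.
\]
Lemma~\ref{lem:haar} and \eqref{eq:four} give $\E\|v_k\|^2\le C\omega\varrho^2$ and $\E\|v_k\|^4\le C\omega^2\varrho^4$. Since $\ip y{\nabla_yf}\ge0$, we obtain $\E\|y_k\|^2\le Cm\gamma^2\omega\varrho^2\le Ct^{7/3}$. Consequently $\E\|\nabla W(x_k)\|^2\le Ct^{1/3}\log^2t$.

For unit vectors $z,z'$, we have $\E\ip z{Pz'}^2\le\E[\ip z{Pz}\ip{z'}{Pz'}]\le3\ell^2/d^2$. So the conditional variance of $\ip z{v_k}$ is at most $3\varrho^2/b$. The martingale part $M_k$ of $W(x_k)$ therefore satisfies
\[
\E M_m^2\le Cm\gamma^2\frac{t^2}b\,t^{1/3}\log^2t+Cm\lambda^2\gamma^2t^{8/3}\le Ct^{5/3}\log^2t .
\]
By Doob's inequality, $\max_k|M_k|\le t/4$ with probability at least $3/4$ when $C_2$ is large.

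\emph{Conclusion.} On this event, induction gives $W(x_k)\ge6\gamma k-t/4$ for every $k$. In particular, $W(x_m)\ge4t$. If $u_m\ge3t$, then $f(x_m)>67t$. Otherwise, $\|y_m\|^2\ge t/\lambda$ and $a(u_m)\ge t^{-2/3}e^{-16\lambda t}=t^{-11/12}\ge\lambda$, so $J(x_m)=70t$. Since $f\ge0$, we conclude that $\E f(x_m)\ge\frac34\cdot67t>43t>f(0)$.
\end{proof}

\section{Proofs of the Main Results}

\subsection*{Proof of Theorem~\ref{thm:descent}}

Take $L=1$, and let $\delta>0$ be a small universal constant, fixed at the end. Until then, the constants $C$ do not depend on $\delta$. Put $N:=\lfloor m/\omega\rfloor\ge1$ and $h:=t/N$, so that $\gamma\le\gamma\omega\le h\le2\gamma\omega$. The condition $\gamma\le c\Gamma$ gives $\gamma t^2/b\le c^3$ and $h^2\le ht\log(eN)\le2c^2$. For $c$ small in terms of $\delta$, we thus have
\begin{equation}\label{eq:small}
\gamma t^2/b\le\delta^2,\qquad h\le\delta,\qquad ht\log(eN/\delta)\le\delta .
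\end{equation}
If $t\le1$, Lemma~\ref{lem:classical} proves the theorem. Assume $t>1$, and set
\[
D^2:=D_0^2+t^2B^2/\delta^2,\qquad\eta:=\delta D/t .
\]
Then $B\le\eta$ and $hD\le\eta$. Taking expectations in $x_m=-\gamma\sum_kv_k$ gives $t\|\nabla f(0)\|\le D+tD+tB$. Hence $\|\nabla f(x_k)\|_2\le4D$ for every $k$.

\emph{Blocks.} Let $k_j:=\lfloor jm/N\rfloor$, $X_j:=x_{k_j}$ and $h_j:=\gamma(k_{j+1}-k_j)\in[h/2,2h]$. For $k_j\le k\le k_{j+1}$, \eqref{eq:decomp} and \eqref{eq:var} give
\begin{equation}\label{eq:block}
\|x_k-X_j\|_2\le h_j(4D+B)+\sqrt{h_j\gamma\omega}\,D\le C\eta .
\end{equation}
With sums over $k_j\le k<k_{j+1}$, write
\begin{align*}
X_{j+1}&=X_j-h_j\nabla f(X_j)-\gamma\sum_k\xi_k(X_j)+p_j,\\
p_j&:=-\gamma\sum_k\big(\nabla f(x_k)-\nabla f(X_j)+w_k+\xi_k(x_k)-\xi_k(X_j)\big).
\end{align*}
The terms $\xi_k(x_k)-\xi_k(X_j)$ are martingale differences. Thus \eqref{eq:var} and \eqref{eq:block} imply $\|p_j\|_2\le Ch\eta$.

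\emph{Gaussian coupling.} Conditionally on the past, apply Lemma~\ref{lem:coupling} to the $b(k_{j+1}-k_j)$ draws of block $j$, with $u_r=\Delta_{i_r}(X_j)$ and $\varrho=\|X_j\|$. Let $\mathcal F_j$ contain all draws and auxiliary randomness of the earlier blocks. We obtain
\[
-\gamma\sum_k\xi_k(X_j)=\sqrt{2h_j\Theta(X_j)}\,Z_j+q_j,\qquad
\Theta(x):=\frac{\gamma(d-\ell)}{2b\ell(d+2)}\,\frac1n\sum_{i=1}^n\|\Delta_i(x)\|^2 .
\]
Here $Z_j$ is standard normal and independent of $\mathcal F_j$, and $\E[q_j\mid\mathcal F_j]=0$. By \eqref{eq:small},
\[
\|q_j\|_2^2\le24\frac\gamma b(h_j+\gamma\omega)D^2\le Ch\eta^2 .
\]
Also, $\Theta(0)=0$, and $\sqrt\Theta$ is Lipschitz with constant $\sqrt{\gamma/(2b\ell)}\le\sqrt{h/d}$.

\emph{Tracking.} Define $y_j$ by \eqref{eq:chain}, with
\[
a_j:=z_j-\nabla f(X_j),\qquad z_j:=X_j-y_j .
\]
By induction, these variables have moments of all orders. Subtracting the two recursions gives
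\[
z_{j+1}=(1-h_j)z_j+p_j+q_j+s_jZ_j,\qquad
s_j:=\sqrt{2h_j\Theta(X_j)}-\Big(2\int_0^{h_j}\Theta(y_j+sa_j)\,ds\Big)^{1/2}.
\]
Note that $X_j-y_j-sa_j=(1-s)z_j+s\nabla f(X_j)$. The triangle inequality in $L^2[0,h_j]$ therefore gives
\[
|s_j|\le\frac{2h}{\sqrt d}\big(\|z_j\|+2h\|\nabla f(X_j)\|\big).
\]
Hence $q_j+s_jZ_j$ is centered given $\mathcal F_j$, with second moment at most $Ch^2\|z_j\|_2^2+Ch\eta^2$. By Young's inequality, for small $\delta$,
\begin{align*}
\|z_{j+1}\|_2^2&\le(1+h_j)\big(((1-h_j)^2+Ch^2)\|z_j\|_2^2+Ch\eta^2\big)+(1+h_j^{-1})\|p_j\|_2^2\\
&\le(1-h/4)\|z_j\|_2^2+Ch\eta^2 .
\end{align*}
Since $z_0=0$, we get $\|z_j\|_2\le C\eta$ for every $j$.

\emph{Descent.} For small $\delta$, it follows that $\|y_j\|_2\le2D$ and $\|a_j+\nabla f(y_j)\|_2+h\|a_j\|_2\le C\delta D/t$. So Lemma~\ref{lem:free} applies with $C\delta$ in place of $\delta$. To return to the iterates, smoothness and \eqref{eq:block} give
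\[
\E f(x_m)-\E f(y_N)\le4D\|z_N\|_2+\tfrac12\|z_N\|_2^2\le C\delta D^2/t,\qquad
D_0\le\max_j\|y_j\|_2+C\delta D .
\]
Consequently,
\[
\E f(x_m)-f(0)+\frac{D_0^2}{8t}\le C\delta\frac{D^2}t=C\delta\frac{D_0^2}t+\frac C\delta tB^2 .
\]
Choosing $\delta$ so that also $C\delta\le1/12$ completes the proof.\qed

\subsection*{Proof of Corollary~\ref{cor:rates}}

Take $L=1$, and let $D_{0,\tau}$ be the value of $D_0$ in outer iteration $\tau$. Summing Theorem~\ref{thm:descent} gives
\begin{equation}\label{eq:sum}
\frac1{T+1}\sum_{\tau=0}^T\E D_{0,\tau}^2\le Ct^2\mathcal E_T .
\end{equation}
Point (i) follows by summing \eqref{eq:classical} over $\tau$ and inserting \eqref{eq:sum}.

For (ii), within one outer iteration,
\[
\bar g:=\frac1m\sum_{k<m}\nabla f(x_k)=-\frac{x_m}t-\frac1m\sum_{k<m}\big(\xi_k(x_k)+w_k\big).
\]
By \eqref{eq:small}, $\omega/m=\gamma\omega t/t^2\le1/t^2$. Hence $\E\|\bar g\|^2\le6D_0^2/t^2+3B^2$, and \eqref{eq:sum} gives the claim.

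For (iii), return to general $L$. Taylor expansion of $\nabla f$ around $\bar x^\tau$ gives
\[
\|\nabla f(\bar x^\tau)-\bar g\|\le\frac{L_2}{2m}\sum_{k<m}\|x_k^\tau-\bar x^\tau\|^2\le\frac{L_2}{2m}\sum_{k<m}\|x_k^\tau-x_0^\tau\|^2 .
\]
By (ii) and \eqref{eq:sum}, the quantity to be bounded is at most $C(\sqrt{\mathcal E_T}+L_2t^2\mathcal E_T)$. Take $T:=\lfloor(f(x_0^0)-\inf f)/(t\varepsilon)\rfloor$. Then $\mathcal E_T\le2\varepsilon$. Since $L^2t^2\le Cn$, the bound is at most $C\sqrt\varepsilon$. Each outer iteration costs $n(d+1)+2mb(\ell+1)=\mathcal O(nd)$ evaluations, and
\[
Lt\asymp\min\Big\{(nd/\ell)^{1/3},\sqrt{n/\log(en)}\Big\}.
\]
Multiplying the cost by $T+1$ gives the stated complexity.\qed

\subsection*{Proof of Theorem~\ref{thm:sharp}}

The lower bound follows from Theorem~\ref{thm:descent}. For the upper bound, put $\gamma:=A\Gamma$, where $A$ is a large universal constant. There are three cases.

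Suppose first that $4\gamma>c_1$. For $f_i=\frac L2\|x\|^2$ and any stepsize $\gamma'$, we have $\E x_m\to(1-L\gamma')^mx_0$ as $\beta\to0$. Jensen's inequality shows that every $\gamma'>2/L$ is unsafe. Hence $L\gamma^*\le2\le8A\Gamma/c_1$.

Suppose next that $4\gamma\le c_1$ and $\gamma t^2/b\ge C_1$. Since $1/b\le\nu\le3$, Lemma~\ref{lem:ratchet} applies and gives $L\gamma^*\le CA\Gamma$.

Finally, suppose that $4\gamma\le c_1$ and $\gamma t^2/b<C_1$. If $A^3\ge C_1$, the minimum defining $\Gamma$ must be its second term. With $r:=m/\omega\ge1$, the inequality $\log(er)\le2\sqrt r$ gives
\[
t=A\sqrt{\frac r{\log(er)}}\ge\frac A{\sqrt2}\,r^{1/4},\qquad
\gamma\omega t\log t=\frac{A^2\log t}{\log(er)}\ge\frac{A^2}4 .
\]
For large $A$, Lemma~\ref{lem:piston} applies and again gives $L\gamma^*\le CA\Gamma$.\qed

\subsection*{Proof of Theorem~\ref{thm:coo}}

Let $L=1$ and $\gamma\le c\Gamma_0$. Then $\gamma\le c$, $\gamma\omega t^2\le c^3$ and $\gamma\omega t\le c^2(\omega/m)^{1/3}\le c^2$. For small $c$, Lemma~\ref{lem:classical} shows that $\gamma$ is safe.

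Conversely, take $\gamma:=C_1^{1/3}\Gamma_0$ and recall that $\nu=\omega$. Then
\[
\gamma\nu t^2=C_1,\qquad\gamma(1+\nu)\le2C_1^{1/3}(\omega/m)^{2/3}.
\]
The last quantity is at most $c_1$ when $m\ge C\omega$. Lemma~\ref{lem:ratchet} then gives $L\gamma^*_{\rm coo}\le C\Gamma_0$.\qed

\end{document}
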